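# MARKOV PRIORS AS LOCAL SMOOTHERS OF FRACTIONAL ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smoothing spline is a Bayes estimate whose prior is Markov and whose weights decrease exponentially. Its order is an integer, and the usual priors of fractional order have neither property. This paper determines for which Hölder exponents ν these properties are compatible with the minimax rate. The setting is Gaussian regression on $[0,1]^d$ with uniform random design and integrated squared error. The estimate is the posterior mean under a Gaussian prior that does not depend on the sample size. For $d\ge2$ every $\nu>0$ is possible: an explicit nonstationary Markov field has sample paths of smoothness ν, has exponentially decreasing weights and attains the rate. For $d=1$, a state space prior can attain the rate if and only if the fractional part of ν does not lie in $(0,1/2)$. The same condition is necessary and sufficient for priors whose equivalent kernel has an exponential envelope. For the excluded exponents, every state space prior misses the rate by a power of the sample size along a subsequence.

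*Key words and phrases.* Nonparametric regression, equivalent kernel, Gaussian Markov random field, state space model, fractional smoothness.

## 1. Introduction

Consider the regression model

$$Z_i=\theta(x_i)+\varepsilon_i,\qquad 1\le i\le n,\tag{1.1}$$

with $x_i\in[0,1]^d$ and independent standard normal errors. Give θ a centered Gaussian prior with reproducing kernel Hilbert space $\mathcal H$. The posterior mean $\hat\theta$ minimizes

$$\frac1n\sum_{i=1}^n(Z_i-\xi(x_i))^2+\lambda\|\xi\|_{\mathcal H}^2\tag{1.2}$$

with $\lambda=1/n$, and so has the form $\hat\theta(x)=n^{-1}\sum_i w(x,x_i)Z_i$.

A penalty on the $m$th derivative gives a smoothing spline [Wahba (1978)], and this estimate is local in two senses. First, the prior is Markov, which on the line leads to computation by the Kalman filter [Wecker and Ansley (1983)]. Second, the estimate behaves like a kernel average. Following Silverman (1984), Nychka (1995) showed that an exponential envelope for the equivalent kernel yields a finite sample bound of the form

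$$|w(x,y)|\le C\rho^{-d}\exp(-c|x-y|/\rho),\tag{1.3}$$

with $d=1$ and $\rho=\lambda^{1/2m}$. Bounds of this kind lead directly to pointwise and uniform error estimates; see also Eggermont and LaRiccia (2006).

The order of a spline is an integer, but the smoothness of θ need not match an integer. A fixed prior suited to Hölder exponent ν should have order $s=\nu+d/2$, and a mismatch slows the rate [Castillo (2008), van der Vaart and van Zanten (2011)]. Matérn priors exist for every such $s$, and kernel methods for priors of real order are developed by Yang, Bhattacharya and Pati (2017). However, a Matérn field is Markov only when $s$ is an integer [Rozanov (1977)], and fractional splines decay only algebraically [Unser and Blu (2000)]. The Markov representation of Lindgren, Rue and Lindström (2011) is limited in the same way. For other orders one approximates the prior [Bolin and Kirchner (2020)] or rescales a smoother prior as $n$ grows [van der Vaart and van Zanten (2007)].

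This suggests that locality forces an integer order. We show that it does not, and we find the restriction that it does impose. In two or more dimensions there is none. On the line, the exponents for which a fixed prior can be both local and minimax are exactly

$$\nu\in[\tfrac12,1]\cup[\tfrac32,2]\cup[\tfrac52,3]\cup\cdots.\tag{1.4}$$

Splines account for the left endpoints. The same set is obtained if locality is replaced by the requirement of a finite dimensional state.

*The idea of the construction.* Let $B$ be Brownian motion and put

$$Y(t)=\int_0^t(g(t)-g(v))\,dB(v).$$

The pair $(Y,B)$ is Markov for any continuous $g$, and $g(t)=t$ gives the cubic spline prior. If $g$ oscillates by about $r^\alpha$ on every interval of length $r$, the innovations of $Y$ have the size appropriate to order $1+\alpha$. Integration raises the order, and adding the penalties for the separate coordinates gives a field. The resulting smoother of order $s$ has bias of order $\rho^{\lfloor s\rfloor}$ on smooth functions. This suffices when $\nu\le\lfloor\nu+d/2\rfloor$, which is automatic for $d\ge2$ and is (1.4) for $d=1$.

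Processes of this general form belong to the theory of multiple Markov processes [Hida (1960)]. Rough self-similar coefficients are also known to produce fractional eigenvalue growth in Sturm–Liouville problems [Vladimirov and Sheipak (2006)]. The contributions here are the uniform envelope, the fields and estimates built from it, and the two converse theorems.

*Outline.* Section 2 states the results. Section 3 constructs the penalty, Section 4 bounds its Green's function and Section 5 passes to the weight function. Sections 6 and 7 prove the converses, and Section 8 discusses the scope of the results. One lemma is proved in the Appendix.

## 2. Main results

### 2.1. Definitions and assumptions

A *prior* is a centered Gaussian process on $[0,1]^d$ with a continuous covariance $K$ that does not depend on $n$. The same letter denotes the covariance operator on $L_2$. Unmarked norms and inner products are those of $L_2$.

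The space $C^\nu$ consists of functions with $\lceil\nu\rceil-1$ derivatives, the highest being Hölder continuous with exponent $\nu-\lceil\nu\rceil+1$. For independent uniform design points and $\lambda=1/n$, let

$$R_n(\nu)=\sup_{\|\theta\|_{C^\nu}\le1}E\|\hat\theta-\theta\|^2 .$$

The prior is *minimax for* $C^\nu$ if $R_n(\nu)=O(n^{-2\nu/(2\nu+d)})$. No estimator has a faster rate [Stone (1982)].

DEFINITION OF EQUIVALENT KERNEL. $G_\lambda(x,y)$ is the kernel of the operator $G_\lambda=K(K+\lambda)^{-1}$. Equivalently, it is the reproducing kernel for $\|\xi\|^2+\lambda\|\xi\|^2_{\mathcal H}$. Write $Q_\lambda=I-G_\lambda$.

ASSUMPTION A (Exponential envelope). There are $s,C,c,\lambda_0>0$ such that, with $\rho=\lambda^{1/2s}$,

$$|G_\lambda(x,y)|\le C\rho^{-d}\exp(-c|x-y|/\rho)$$

for all $x,y$ and $0<\lambda\le\lambda_0$.

A prior satisfying Assumption A is called *local of order $s$*. This is the first part of Nychka's envelope condition, with a real order allowed.

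A prior is *Markov* if, whenever $A$ and $B$ are closed sets whose relative interiors cover the cube, its restrictions to $A$ and $B$ are conditionally independent given its restriction to $A\cap B$.

For $d=1$, a prior has *state dimension at most $k$* if $1_{(u,1]}K1_{[0,u]}$ has rank at most $k$ for every $u$. It is a *state space prior* if this holds for some finite $k$. The definition includes every prior $c(t)^{\mathsf T}X(t)$ with $X$ a Gaussian Markov process in $\mathbb R^k$. No stationarity or differentiability of the coefficients is required.

Let $F$ be Lebesgue measure on the cube and $F_n$ the empirical measure of the design.

ASSUMPTION B. For some $b\ge1$, there is a partition of $[0,1]^d$ into congruent cubes $U$ of side at most $\delta\rho$ such that $b^{-1}F(U)\le F_n(U)\le bF(U)$.

### 2.2. Existence of local priors

THEOREM 2.1. *Let $s\ge1$ be real and suppose $\nu=s-d/2>0$. The prior $\Pi_s$ defined by* (4.1) *has the following properties.*

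(i) *It is Markov and local of order $s$.*

(ii) *If $d=1$, its state dimension is at most $\lceil s\rceil$.*

(iii) *If $d\ge2$, its sample paths almost surely belong to $C^\beta$ for every $\beta<\nu$ and for no $\beta>\nu$.*

THEOREM 2.2. *Let $\hat\theta$ minimize* (1.2) *for the prior $\Pi_s$, and put $\rho=\lambda^{1/2s}$. There are $\delta,\lambda_0>0$, depending only on $s$ and $d$, such that* (i) *and* (ii) *hold for $\lambda\le\lambda_0$ and every fixed design satisfying Assumption B. The constants depend only on $s,d,b$ and $\beta$.*

(i) *The weight function satisfies* (1.3), *and $w(x,x)\ge c\rho^{-d}$.*

(ii) *For $0<\beta\le\lfloor s\rfloor$ and all $x\in[0,1]^d$,*

$$|E\hat\theta(x)-\theta(x)|\le C\rho^\beta\|\theta\|_{C^\beta},\qquad \operatorname{Var}\hat\theta(x)\le \frac{C}{n\rho^d}.$$

*Moreover, $\Pi_s$ is minimax for $C^\nu$, $\nu=s-d/2$, whenever $\nu\le\lfloor s\rfloor$.*

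When $\lambda=1/n$ the posterior variance is $w(x,x)/n$. It therefore has the order $n^{-2\nu/(2\nu+d)}$ at every point, including the boundary.

### 2.3. Limits on local priors and state space priors

The restriction $\beta\le\lfloor s\rfloor$ cannot be removed by a different construction.

THEOREM 2.3. *Suppose a prior on $[0,1]^d$ is local of order $s$, and $s$ is not an integer. Then there is a polynomial $p$ of degree at most $\lfloor s\rfloor$ such that*

$$\limsup_{\lambda\to0}\rho^{-\lfloor s\rfloor}\|p-G_\lambda p\|>0 .$$

The next theorem assumes no envelope.

THEOREM 2.4. *Let $d=1$ and $j<\nu<j+\frac12$ for an integer $j\ge0$. For each $k$ there is $\epsilon=\epsilon(k,\nu)>0$ such that every prior of state dimension at most $k$ satisfies*

$$\limsup_{n\to\infty}\,n^{2\nu/(2\nu+1)-\epsilon}R_n(\nu)=\infty .$$

COROLLARY 2.5. *If $d\ge2$, then for every $\nu>0$ some local Markov prior is minimax for $C^\nu$. If $d=1$, the following are equivalent:*

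(a) *Some local prior is minimax for $C^\nu$.*

(b) *Some state space prior is minimax for $C^\nu$.*

(c) *The exponent ν belongs to the set* (1.4).

## 3. Construction of the roughness penalty

This section works on $[0,1]$. Put $m=\lfloor s\rfloor\ge 1$ and suppose first that $\alpha=s-m>0$. Let $g$ be the Takagi–Landsberg function

$$g(t)=\sum_{l\ge0}2^{-l\alpha}\operatorname{dist}(2^lt,\mathbb Z).$$

On every interval $I$,

$$c_1|I|^\alpha\le\operatorname{osc}_Ig\le c_2|I|^\alpha.\tag{3.1}$$

The upper bound follows by summing $2^{-l\alpha}\min(1,2^l|I|)$. For the lower bound, take a dyadic subinterval of length $2^{-l}\ge|I|/4$. The value of $g$ at its midpoint exceeds the average of the endpoint values by exactly $2^{-l\alpha}/2$.

Let $q_v$ be the function with $q_v^{(m-1)}=g-g(v)$ whose derivatives of lower order vanish at $v$. Then $|q_v(t)|\le C|t-v|^{s-1}$. Also, $q_v$ is $q_0$ minus its Taylor polynomial of degree $m-1$ at $v$, so it lies in

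$$N=\operatorname{span}\{1,t,\dots,t^{m-1},q_0\}.$$

Let $W$ consist of the functions

$$\xi(t)=p(t)+\int_0^tq_v(t)\phi(v)\,dv,\qquad p\in N,\quad \phi\in L_2 .\tag{3.2}$$

The *state* at $t$ is $p_t=p+\int_0^tq_v\phi(v)\,dv\in N$. For all $t$ and $t'$,

$$\xi(t')=p_t(t')+\int_t^{t'}q_v(t')\phi(v)\,dv.\tag{3.3}$$

### 3.1. Scaling and uniqueness

Let $\mathcal G$ be the set of functions that satisfy (3.1) and vanish at zero. It is compact in $C[0,1]$. Rescaling $[a,a+r]$ to $[0,1]$ turns (3.3) into (3.2), with $g$ replaced by $r^{-\alpha}(g(a+r\,\cdot)-g(a))\in\mathcal G$ and φ replaced by $r^s\phi(a+r\,\cdot)$. Two facts hold uniformly over $\mathcal G$.

(F1) *The $L_2$ norm of an element of $N$ is equivalent to the Euclidean norm of its coefficients.*

Indeed, $g$ is not constant, so $q_0$ is not a polynomial of degree less than $m$. The Gram matrix of the basis is therefore nonsingular, and it depends continuously on $g\in\mathcal G$.

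(F2) *Each $p\in N$ equals $\int_0^1q_v\phi(v)\,dv$ for some φ with $\|\phi\|\le C\|p\|$.*

By compactness again, it suffices to show that the $q_v$ span $N$. Suppose a linear functional ℓ annihilates all of them. Then

$$\ell(q_0)=\sum_{i<m}q_0^{(i)}(v)\,\ell\big((\cdot-v)^i\big)/i!\qquad\text{for all }v.$$

Hence the product of $g(v)$ and the polynomial $\ell((\cdot-v)^{m-1})$ is continuously differentiable. By (3.1), $g$ is Lipschitz on no interval, so this polynomial is zero. Thus ℓ annihilates the polynomials of degree less than $m$, and then $\ell(q_0)=0$ as well.

By (3.3), $\xi(t')-p_t(t')=O(|t'-t|^{s-1/2})$. No nonzero element of $N$ vanishes this quickly on one side of $t$. To see this, write the element as a polynomial of degree less than $m$ plus a multiple of $q_t$. The polynomial must be zero because $s-1>m-1$. The multiple must be zero because, by (F1) and scaling, $|q_t|$ reaches $cr^{s-1}$ within distance $r$ on either side of $t$.

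It follows that the values of ξ on an interval determine the states on that interval. They also determine φ there, as the derivative of the coefficient of $q_0$ in $p_t$. We may therefore define

$$D\xi=\phi ,$$

and $D$ is a local operator. Since states agree on overlaps, a function that agrees locally with members of $W$ belongs to $W$.

When $s=m$ is an integer, let $W$ be the usual Sobolev space, $D$ the $m$th derivative, $N$ the polynomials of degree less than $m$ and $p_t$ the Taylor polynomial. In this case set $\alpha=1/2$. In both cases $\dim N=\lceil s\rceil$, and $D$ annihilates the polynomials of degree less than $m$.

### 3.2. A local inequality

For $I=[a,a+r]$ let $e_I(\xi)=\int_I(|\xi|^2+r^{2s}|D\xi|^2)$.

LEMMA 3.1. *There is $C=C(s)$ such that, for every $\xi\in W$ and every $I$:*

(i) *The function $\xi(a+r\,\cdot)$ has $C^{m-1+\alpha}[0,1]$ norm at most $C(e_I(\xi)/r)^{1/2}$.*

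(ii) *Some $\psi\in W$ vanishes on $[0,a]$, equals ξ on $[a+r,1]$ and satisfies $e_I(\psi)\le Ce_I(\xi)$.*

PROOF. For integer $s$, use the Sobolev inequality and a smooth cutoff. Otherwise rescale $I$ to $[0,1]$. The integral in (3.2) has $(m-1)$st derivative $\int_0^t(g(t)-g(v))\phi(v)\,dv$. The increment of this function from $t$ to $t'$ is

$$(g(t')-g(t))\int_0^t\phi(v)\,dv+\int_t^{t'}(g(t')-g(v))\phi(v)\,dv,$$

which is at most $C|t'-t|^\alpha\|\phi\|$ in absolute value. Thus $\|p\|\le\|\xi\|+C\|\phi\|$, and (F1) gives (i).

For (ii), use (F2) to write $p=\int_0^1q_v\phi_0(v)\,dv$. Let ψ start from the zero state, with $D\psi=\phi+\phi_0$ on $I$. At the right endpoint it has the same state as ξ, so it can be continued by ξ. □

## 4. Proof of Theorem 2.1

By Lemma 3.1(i), the form $\int(D\xi)^2$ on $W$ is closed. Part (ii), applied to $\xi=1$, shows that step functions lie in the $L_2$ closure of $W$, so $W$ is dense. Let $L$ be the associated nonnegative self-adjoint operator.

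On the cube let $D_i$ and $L_i$ act in the $i$th coordinate. Define

$$\|\xi\|_{\mathcal H}^2=\int\xi^2+\sum_{i=1}^d\int(D_i\xi)^2,\qquad K=\Big(I+\sum_iL_i\Big)^{-1}.\tag{4.1}$$

The domain consists of the $\xi\in L_2$ whose sections along almost all coordinate lines lie in $W$ and for which each $D_i\xi\in L_2$. We will see that $K$ has a Hölder continuous kernel, so it is the covariance of a prior $\Pi_s$ with continuous paths.

### 4.1. The resolvent on the line

Let $|\arg z|\le3\pi/4$ and $|z|=r^{-2s}\ge1$. Fix $y$, and let $u=(z+L)^{-1}(\cdot,y)$, so that

$$z\int u\bar\psi+\int Du\,D\bar\psi=\bar\psi(y),\qquad\psi\in W.\tag{4.2}$$

Write $e(A)=\int_A(|u|^2+r^{2s}|Du|^2)$. The restriction on $\arg z$ gives

$$\Big|z\int_A|u|^2+\int_A|Du|^2\Big|\ge c|z|\,e(A).$$

Taking $\psi=u$ and using Lemma 3.1(i), we obtain $e([0,1])^{1/2}\le C|z|^{-1}r^{-1/2}$.

Next we use the hole filling device of Widman (1971). For $y\le a\le1-r$, insert in (4.2) the function ψ that Lemma 3.1(ii) associates with $u$ and $[a,a+r]$. Since $\psi(y)=0$,

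$$e([a+r,1])\le C\,e([a,a+r]),\quad\text{and so}\quad e([a+r,1])\le\frac{C}{C+1}\,e([a,1]).$$

The same argument applies to the left of $y$, with $u-\psi$ as test function. Iteration and Lemma 3.1(i) give

$$|(z+L)^{-1}(x,y)|\le C|z|^{-1}r^{-1}e^{-c|x-y|/r}.$$

### 4.2. The Green's function on the cube

For $0<t\le1$ put $\tau=t^{1/2s}$. Write $e^{-tL}=(2\pi i)^{-1}\int e^{tz}(z+L)^{-1}dz$, where the contour consists of the rays $\arg z=\pm3\pi/4$ joined by an arc of radius $1/t$. Since $r\le\tau$ on the contour, the kernel of $e^{-tL}$ is bounded by $C\tau^{-1}e^{-c|x-y|/\tau}$. The kernel $\Psi_t$ of $\exp(-t\sum L_i)$ is a product of $d$ such kernels, so

$$|\Psi_t(x,y)|\le C\tau^{-d}e^{-c|x-y|/\tau}.\tag{4.3}$$

Moreover,

$$G_\lambda=\int_0^\infty e^{-(1+\lambda)v}\,\Psi_{\lambda v}\,dv,\qquad K=\int_0^\infty e^{-t}\Psi_t\,dt.\tag{4.4}$$

Because $d<2s$, (4.3) bounds the contribution of $v\le1$ to $G_\lambda(x,y)$ by $C\rho^{-d}e^{-c|x-y|/\rho}$.

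For $v>1$ use the submultiplicative norm

$$\|\Psi\|_\kappa=\sup_x\int|\Psi(x,y)|e^{\kappa|x-y|}\,dy.$$

By (4.3), there is $C_0\ge e$ such that $\|\Psi_t\|_\kappa\le C_0$ whenever $t\le1$ and $\kappa t^{1/2s}\le c/2$. Put $A=2\log C_0$, $\lambda_0=1/A$ and $\kappa=c/(2A^{1/2s}\rho)$. Splitting time into steps of length at most $A\lambda$ gives $\|\Psi_{\lambda v}\|_\kappa\le C_0e^{v/2}$. Since $\Psi_{\lambda v}=\Psi_{\lambda(v-1)}\Psi_\lambda$,

$$|\Psi_{\lambda v}(x,y)|\le Ce^{v/2}\rho^{-d}e^{-\kappa|x-y|},\qquad v>1.$$

Substitution in (4.4) proves Assumption A.

We also need smoothness. By the spectral theorem, $\xi=e^{-tL}f$ satisfies $\|\xi\|^2+t\|D\xi\|^2\le2\|f\|^2$. Apply Lemma 3.1(i) on intervals of length τ, take the supremum over $f$, and form tensor products. For a multi-index $\mathbf i$ and $0<\gamma\le1$ with $|\mathbf i|+\gamma\le m-1+\alpha$, this yields

$$\begin{aligned}\|\partial^{\mathbf i}_x\Psi_t(x,\cdot)\|&\le C\tau^{-d/2-|\mathbf i|},\\ \|\partial^{\mathbf i}_x\Psi_t(x,\cdot)-\partial^{\mathbf i}_x\Psi_t(x',\cdot)\|&\le C\tau^{-d/2-|\mathbf i|-\gamma}|x-x'|^\gamma .\end{aligned}\tag{4.5}$$

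The left sides are nonincreasing in $t$, and $\Psi_t(x,y)=\langle\Psi_{t/2}(x,\cdot),\Psi_{t/2}(y,\cdot)\rangle$. So (4.4) shows that $K$ is Hölder continuous and that, for fixed $0<\gamma<\min(\alpha,\nu)$,

$$|G_\lambda(x,y)-G_\lambda(x',y)|\le C\rho^{-d}(|x-x'|/\rho)^\gamma.\tag{4.6}$$

### 4.3. The Markov property and the state dimension

We follow the criterion of Pitt (1971) and Künsch (1979). Let $\mathcal H_A$ be the closed span of $K(x,\cdot)$, $x\in A$. Its orthogonal complement consists of the functions that vanish on $A$.

Let $A,B$ be as in Section 2.1, and let $\xi\in\mathcal H$ vanish on $A\cap B$. Then $\xi1_A$ equals ξ on the interior of $A$ and zero on the interior of $B$. By Section 3.1 it belongs to $\mathcal H$, and so does $\xi1_B$. Since each $D_i$ is local, a function vanishing on $A$ is orthogonal to a function vanishing on $B$. Therefore

$$\mathcal H_{A\cap B}^\perp=\mathcal H_A^\perp\oplus\mathcal H_B^\perp .$$

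Hence $\mathcal H_A\ominus\mathcal H_{A\cap B}$ is orthogonal to $\mathcal H_B$, which is the required conditional independence. This completes (i).

For (ii), let $f$ be supported in $[0,u]$ and put $\xi=Kf$. If the state of ξ at $u$ is zero, then $\psi=\xi1_{(u,1]}$ lies in $W$, and

$$\|\psi\|^2_{\mathcal H}=\langle\xi,\psi\rangle_{\mathcal H}=\langle f,\psi\rangle=0.$$

So the restriction of $Kf$ to $(u,1]$ is a linear function of an element of $N$.

### 4.4. Sample paths

If $d\ge2$, then $\nu\le s-1\le m-1+\alpha$. For $\beta=|\mathbf i|+\gamma<\nu$, the function $t^{-(d+2\beta)/2s}$ is integrable at zero. By (4.4) and (4.5), the field $Y$ has mean square derivatives satisfying

$$E|\partial^{\mathbf i}Y(x)-\partial^{\mathbf i}Y(x')|^2\le C|x-x'|^{2\gamma}.$$

Kolmogorov's criterion gives the first assertion of (iii).

For the second, note that Hölder's inequality and Assumption A give, for any local prior,

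$$\langle G_\lambda1,1\rangle\le\Big(\iint G_\lambda^2\Big)^{1/3}\Big(\iint|G_\lambda|^{1/2}\Big)^{2/3}\le C(\rho^d\operatorname{tr}G_\lambda)^{1/3}.\tag{4.7}$$

Here $G_\lambda1=1/(1+\lambda)$, so $\lambda\operatorname{tr}G_\lambda\ge c\rho^{2\nu}$.

Suppose $Y\in C^\beta$ with positive probability for some $\beta>\nu$. The Gaussian zero–one law and Fernique's theorem then give $E\|Y\|_{C^\beta}^2<\infty$. Piecewise polynomial approximation shows that the eigenvalues of $K$ satisfy $\sum_{i>M}\mu_i\le CM^{-2\beta/d}$. Consequently

$$\lambda\operatorname{tr}G_\lambda\le\min_M(\lambda M+CM^{-2\beta/d})=o(\rho^{2\nu}),$$

a contradiction. □

## 5. Proof of Theorem 2.2

The proof uses the series of Cox (1983) and Nychka (1995), damped so that $F_n$ need not be close to $F$. Decay is then extracted as in Demko (1977). Put

$$a(\xi)=\int\xi^2dF+\lambda\|\xi\|^2_{\mathcal H},\qquad a_n(\xi)=\int\xi^2dF_n+\lambda\|\xi\|_{\mathcal H}^2 .$$

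These forms have reproducing kernels $G_\lambda$ and $w$, respectively.

LEMMA 5.1. *If δ is small enough, Assumption B implies $a/(4b)\le a_n\le3b\,a$.*

PROOF. Choose points $y_U,y_U'$ in the closure of each cube. Consider the functionals $F(U)^{1/2}(\xi(y_U)-\xi(y_U'))$ on $(\mathcal H,a)$. By the geometric mean of (4.6) and Assumption A, their Gram matrix has entries bounded by

$$C\delta^{\gamma/2}F(U)\rho^{-d}\exp(-c\operatorname{dist}(U,U')/\rho).$$

Its absolute row sums are at most $C\delta^{\gamma/2}$. Thus, for small δ,

$$\sum_UF(U)(\operatorname{osc}_U\xi)^2\le a(\xi)/4 .$$

Comparing values within each cube gives

$$\int\xi^2dF\le2b\int\xi^2dF_n+\tfrac12a(\xi),\qquad\int\xi^2dF_n\le2b\int\xi^2dF+\tfrac b2a(\xi).$$

The lemma follows. □

PROOF OF THEOREM 2.2. (i) The operator that represents $a_n$ with respect to $a$ is

$$\mathcal B\xi=\xi+\int G_\lambda(\cdot,u)\xi(u)\,d(F_n-F)(u).$$

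By Lemma 5.1, $\mathcal R=I-\mathcal B/(3b)$ has norm at most $q=1-1/(12b^2)$ on $(\mathcal H,a)$. Hence

$$w(\cdot,y)=\frac1{3b}\sum_{l\ge0}\mathcal R^lG_\lambda(\cdot,y).$$

By the reproducing property, the $l$th term is at most $C\rho^{-d}q^l$ at every $x$.

By Assumptions A and B, $\mathcal R$ is also bounded, say by $C_1$, in the supremum norm with weight $e^{c|x-y|/2\rho}$. So the same term is at most $C\rho^{-d}C_1^le^{-c|x-y|/2\rho}$. Choose $\epsilon>0$ with $q^{1-\epsilon}C_1^\epsilon<1$, and take the geometric mean of the two bounds with weights $1-\epsilon$ and ε. Summing over $l$ proves (1.3).

For a polynomial $p$ of degree less than $m$, we have $\langle p,\xi\rangle_{\mathcal H}=\langle p,\xi\rangle$. The reproducing property becomes

$$p(x)=\int w(x,y)p(y)\,d(F_n+\lambda F)(y).\tag{5.1}$$

Take $p=1$, and use $|w(x,y)|\le(w(x,x)w(y,y))^{1/4}|w(x,y)|^{1/2}$ together with (1.3). The result is $1\le C(\rho^dw(x,x))^{1/4}$.

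(ii) Apply (5.1) to the Taylor polynomial of θ at $x$ of degree $\lceil\beta\rceil-1<m$. The bias is at most

$$C\|\theta\|_{C^\beta}\Big(\int|w(x,y)|\,|x-y|^\beta dF_n(y)+\lambda\int|w(x,y)|\,dy\Big)\le C\rho^\beta\|\theta\|_{C^\beta}.$$

The variance is $n^{-1}\int w(x,y)^2dF_n(y)\le w(x,x)/n$.

For the last assertion take $\lambda=1/n$ and $\beta=\nu$. Squared bias and variance are then $O(\rho^{2\nu})$. For a uniform random design, Chernoff's inequality shows that Assumption B holds with $b=2$, except on an event of probability at most $C\rho^{-d}\exp(-cn^{2\nu/(2\nu+d)})$. That event contributes negligibly to the risk, because $\hat\theta(x)^2\le K(x,x)\sum Z_i^2$ for every design. □

## 6. The bias of a local prior

PROOF OF THEOREM 2.3. Put $j=\lfloor s\rfloor$, and suppose that $\|Q_\lambda p\|=o(\rho^j)$ for every polynomial of degree at most $j$. We show that $s$ is an integer.

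Let $f_\omega(x)=e^{i\omega\cdot x}$, and for $\zeta\in\mathbb R^d$ define

$$\varphi_\lambda(\zeta)=\langle Q_\lambda f_{\zeta/\rho},f_{\zeta/\rho}\rangle=1-\iint G_\lambda(x,y)e^{i\zeta\cdot(y-x)/\rho}\,dx\,dy .$$

By Assumption A, the last expression is analytic and uniformly bounded on a fixed complex neighborhood of $\mathbb R^d$. Along a sequence $\lambda\to0$ it converges locally uniformly to an analytic function φ, which is nonnegative on $\mathbb R^d$.

*Upper bound.* Fix ζ and $M\ge1$. At each $x$, expand $f_{\zeta/\rho}$ to degree $j$ about $x$ and apply $Q_{M^{2s}\lambda}$. The polynomial terms have coefficients $O(\rho^{-j})$ in the monomial basis, so their contribution is $o(1)$ in $L_2$. The envelope controls the remainder. Therefore

$$\limsup_{\lambda\to0}\|Q_{M^{2s}\lambda}f_{\zeta/\rho}\|\le\min\{1,C(M|\zeta|)^{j+1}\}.$$

On an eigenspace of $K$ with eigenvalue μ, the operator $Q_\lambda$ equals $\lambda/(\lambda+\mu)$, and $Q_{2^l\lambda}\ge1/2$ if $\mu\le2^l\lambda$. It follows that, for every $J$,

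$$Q_\lambda\le2^{-J}I+8\sum_{l=0}^J2^{-l}Q_{2^l\lambda}^2 .$$

Let $\lambda\to0$ and then $J\to\infty$. Since $j+1>s$,

$$\varphi(\zeta)\le C\sum_{l\ge0}2^{-l}\min\{1,(2^{l/2s}|\zeta|)^{2j+2}\}\le C|\zeta|^{2s}.$$

*Lower bound.* By Plancherel's theorem,

$$\int\|G_\lambda f_\omega\|^2d\omega=(2\pi)^d\iint G_\lambda^2\le C\rho^{-d}.$$

So there is a constant $A$ such that, for every small λ,

$$\langle Q_\lambda f_\omega,f_\omega\rangle\ge\tfrac12\quad\text{for some }|\omega|\le A/\rho.\tag{6.1}$$

Apply this with $M^{2s}\lambda$ in place of λ, and use $Q_{M^{2s}\lambda}\le M^{2s}Q_\lambda$. In the limit,

$$\sup_{|\zeta|\le A/M}\varphi(\zeta)\ge \tfrac12M^{-2s}.$$

The two bounds show that the first nonzero homogeneous term in the Taylor series of φ has degree $2s$. Since φ is nonnegative, this degree is an even integer. □

The next lemma transfers a risk bound in model (1.1) to the equivalent kernel.

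LEMMA 6.1. *For any prior, if $R_n(\nu)=O(n^{-a})$ with $0<a<1$, then as $\lambda\to0$,*

$$\lambda\operatorname{tr}G_\lambda+\sup_{\|f\|_{C^\nu}\le1}\langle Q_\lambda f,f\rangle=O(\lambda^a).$$

The proof is in the Appendix.

PROOF OF COROLLARY 2.5. If $d\ge2$, or if $d=1$ and (c) holds, then $s=\nu+d/2$ satisfies $s\ge1$ and $\nu\le\lfloor s\rfloor$. Theorems 2.1 and 2.2 supply the required prior. Theorem 2.4, proved in the next section, shows that (b) implies (c).

Suppose (a) holds for a prior that is local of order $s$. Put $\rho_*=\lambda^{1/(2\nu+1)}$. Lemma 6.1 gives

$$\operatorname{tr}G_\lambda\le C/\rho_*,\qquad\|Q_\lambda f\|\le C\rho_*^\nu\|f\|_{C^\nu}.$$

Now (4.7) implies $\rho\ge c\rho_*$, and (6.1) implies $\rho\le C\rho_*$. Thus $s=\nu+1/2$. If $j<\nu<j+1/2$, then $s$ is not an integer and $\lfloor s\rfloor=j$. But every polynomial has $\|Q_\lambda p\|=O(\rho^\nu)=o(\rho^j)$, contrary to Theorem 2.3. □

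## 7. Proof of Theorem 2.4

Put $\eta=\nu-j\in(0,\frac12)$ and $s=\nu+\frac12$. We may assume $k\ge1$. Suppose that

$$R_n(\nu)=O(n^{-(2\nu-\epsilon)/(2\nu+1)}),$$

where $\epsilon>0$ is small and will be chosen in terms of $k$ and ν. It suffices to derive a contradiction.

The argument shows that the past of a typical point $u$ can produce the function $(t-u)^j$ just to the right of $u$, on many different scales. Because $\eta<1/2$, the function produced for one scale is negligible on much larger scales. This yields more than $k$ linearly independent functions.

### 7.1. A causal representation

Let $T=K^{1/2}$ and $\rho=\lambda^{1/2s}$. Lemma 6.1 gives $\operatorname{tr}G_\lambda\le C\rho^{-1-\epsilon}$. At most $2\operatorname{tr}G_\lambda$ eigenvalues of $K$ are as large as λ, so the singular values of $T$ satisfy

$$\sigma_i(T)\le Ci^{-s/(1+\epsilon)}.\tag{7.1}$$

For $\|f\|_{C^\nu}\le1$ put $h=T(K+\lambda)^{-1}f$. Then $\|Th-f\|^2+\lambda\|h\|^2=\langle Q_\lambda f,f\rangle$, and hence

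$$\|Th-f\|^2\le C\rho^{2\nu-\epsilon},\qquad\|h\|^2\le C\rho^{-1-\epsilon}.\tag{7.2}$$

Let $P_u$ be the orthogonal projection onto the closure of $T(L_2[0,u])$. For $I=(a,b]$ put $P_I=P_b-P_a$, and call the elements of its range *inputs in $I$*. Inputs in disjoint intervals are orthogonal. The definitions give

$$P_uh=0\ \Longrightarrow\ Th=0\text{ on }[0,u],\qquad\quad \operatorname{rank}(1_{(u,1]}TP_u)\le k.\tag{7.3}$$

For $a<b$, the rank of $1_{(b,1]}TP_a$ cannot decrease when $[a,b]$ shrinks. Choose $a_0<b_0$ to maximize it, and put $S=1_{(b_0,1]}TP_{b_0}$, an operator of rank at most $k$.

For $a_0\le u<u'\le b_0$, the operators $1_{(u',1]}TP_u$ and $SP_u$ have equal rank, and the kernel of the first is contained in that of the second. Their kernels are therefore equal. Letting $u'\downarrow u$, we find that for $u\in[a_0,b_0)$,

$$h=P_uh\text{ and }Sh=0\ \Longrightarrow\ Th=0\text{ on }(u,1].\tag{7.4}$$

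### 7.2. Behavior at most points

Let $J$ be a large integer and put $\Gamma=2^{\epsilon J}$. From now on ρ is one of the scales $2^{-l}$, $J<l\le2J$. Write $X\lesssim Y$ if $X\le\Gamma^aY$ for all large $J$, with an exponent $a$ depending only on $k$ and ν. This notation absorbs $\rho^{-\epsilon}$ and every constant that depends on the prior.

The point $u$ ranges over the middle half of $[a_0,b_0]$. A statement holds *for most $u$* if it holds outside a set whose measure tends to zero as $J\to\infty$, uniformly in the other parameters. Set

$$\pi_u(t)=(t-u)^j,\qquad\|f\|_{u,\rho}=\rho^{-j-1/2}\|f\|_{L_2(u,u+\rho)} .$$

LEMMA 7.1. *Fix a scale ρ and $1\le M\le2^{J/2}$. For most $u$:*

(i) *With $I=(u-\rho,u+\rho]$, we have $\|1_ITP_I\|\lesssim\rho^s$.*

(ii) *For every $r\le\rho/4$ and every input $h$ in $(u-r,u]$, there is an input $h'$ in $(u-\rho/2,u+\rho/2]$ such that*

$$Th'=Th\text{ on }(u+\rho/2,1],\qquad\|h'\|\lesssim(r/\rho)^{1/2}\|h\|.$$

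(iii) *There is an input $h$ in $(u-M\rho,u]$ such that*

$$\|h\|\lesssim M^{1/2}\rho^{-\eta},\qquad\|Th-\pi_u\|_{u,\rho}\lesssim M^{-\eta}.$$

PROOF. (i) Suppose $I_1<\dots<I_q$ are disjoint intervals of length $2\rho$ on which the norm exceeds $\Lambda\rho^s$. Choose unit inputs $h_i$ in $I_i$ and unit functions $f_i$ supported in $I_i$ with $\langle Th_i,f_i\rangle>\Lambda\rho^s$. Both families are orthonormal, and by (7.3) the matrix $\langle Th_i,f_l\rangle$ is triangular. Thus

$$(\Lambda\rho^s)^q\le|\det\langle Th_i,f_l\rangle|\le\prod_{i\le q}\sigma_i(T).$$

Since $q\le2^{2J}$, (7.1) gives $\Lambda\rho^s\lesssim q^{-s}$. Taking Λ to be a sufficiently large fixed power of Γ makes $q\rho\le1/\Gamma$. A maximal disjoint family of such intervals shows that the exceptional centers lie in a set of measure at most $4/\Gamma$.

(ii) Divide the line into intervals $I$ of length $\rho/4$, and let $I^*$ be the union of $I$ and its left neighbor. For an interval $A\subset I^*$ define

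$$\Sigma(A)=SP_AS^*,\qquad\vartheta(A)=\operatorname{tr}\big(\Sigma(I^*)^+\Sigma(A)\big),$$

where $+$ denotes the pseudoinverse. Then ϑ is nonnegative and additive, $\vartheta(I^*)\le k$ and $\Sigma(A)\le\vartheta(A)\Sigma(I^*)$.

By the Hardy–Littlewood maximal inequality, outside a fraction $O(1/\Gamma)$ of $I$ we have $\vartheta((u-r,u])\le\Gamma r/\rho$ for all $r\le\rho/4$. Recall that $XX^*\le c^2YY^*$ implies $X=YZ$ for an operator with $\|Z\|\le c$ [Douglas (1966)]. Apply this to $X=SP_{(u-r,u]}$ and $Y=SP_{I^*}$. It gives an input $h'$ in $I^*$ with $Sh'=Sh$ and the stated norm. Now use (7.4) at $u+\rho/2$.

(iii) Put $r=M\rho$ and divide the line into intervals $I=(a_I,a_I+r]$. Sort them into four classes according to their index modulo 4; each class is treated separately. Fix a smooth function χ that equals one on $[0,2]$ and is supported in $(-1,3)$. For $0\le l\le j+k$ define, summing over the class,

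$$f_l(t)=\sum_Ir^\nu\Big(\frac{t-a_I}{r}\Big)^l\chi\Big(\frac{t-a_I}{r}\Big).$$

These functions have bounded $C^\nu$ norms. Let $h_l$ be given by (7.2) at scale ρ. Integrating over $u$ and using Markov's inequality, we find that for most $u$, with $I$ the interval containing $u$,

$$\|P_Ih_l\|^2\lesssim M,\qquad\|P_{(u,u+\rho]}h_l\|^2\lesssim1,\qquad\|Th_l-f_l\|_{L_2(u,u+\rho)}\lesssim\rho^s.\tag{7.5}$$

For $c\in\mathbb R^{j+k+1}$ write $h_c=\sum c_lh_l$ and $f_c=\sum c_lf_l$. By (7.3), there is a subspace $V_I$ of dimension $j+1$ such that $TP_{a_I}h_c$ vanishes on $(a_I,1]$ for $c\in V_I$.

Identify $c$ with the polynomial $\sum c_lx^l$. The Wronskian of an orthonormal basis of $V_I$ is a nonzero polynomial of bounded degree. By compactness of the set of such bases, its norm is bounded below in terms of $j$ and $k$. So, outside a subset of $[0,1]$ of measure $O(1/\Gamma)$, its absolute value is at least a fixed negative power of Γ. For most $u$ we can therefore prescribe the derivatives of orders $0,\dots,j$ at $x=(u-a_I)/r$. In particular, there is $c\in V_I$ with $|c|\lesssim1$ and

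$$|r^{-\eta}f_c(t)-\pi_u(t)|\lesssim|t-u|^{j+1}/r,\qquad u\le t\le u+\rho .$$

Take $h=r^{-\eta}P_{(a_I,u]}h_c$. Its norm is bounded as claimed by (7.5). On $(u,u+\rho]$, (7.3) and the choice of $V_I$ give

$$Th=r^{-\eta}\big(Th_c-TP_{(u,u+\rho]}h_c\big).$$

By (7.5) and part (i),

$$\|Th-\pi_u\|_{u,\rho}\lesssim r^{-\eta}\rho^{s-j-1/2}+\rho/r\le2M^{-\eta}.\qquad\square$$

### 7.3. Improving the approximation

Let $M_i=\Gamma^{a_i}$ for $1\le i\le k+1$. The exponents $a_1<\dots<a_{k+1}$ will depend only on $k$ and ν, and the exponents hidden in ≲ do not depend on them. Call ρ *good* for $u$ if the conclusions of Lemma 7.1 hold for all the $M_i$. For large $J$, averaging over $u$ gives a point for which at least $J/2$ scales are good. Fix this point.

At a good scale let $h_i$ be the input from Lemma 7.1(iii) for $M_i$, and let $v_i$ be the restriction of $Th_i$ to $(u,u+\rho)$. If $a_1$ is large, the norms $\|v_i\|_{u,\rho}$ lie between $\frac12(2j+1)^{-1/2}$ and 2.

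By (7.3), these $k+1$ functions are linearly dependent. So there is a first index $i$ for which $v_i$ is within $1/M_i$ of the span of its predecessors, and $2\le i\le k+1$. The predecessors span a parallelepiped of volume at least $(M_1\cdots M_{i-1})^{-1}$. By Cramer's rule, the projection of $v_i$ onto their span has coefficients at most $2^kM_{i-1}^k$.

Forming the same combination of $h_1,\dots,h_{i-1}$ gives an input $h$ in $(u-M_{i-1}\rho,u]$ with

$$\|h\|\lesssim M_{i-1}^{k+1}\rho^{-\eta},\qquad\|Th-\pi_u\|_{u,\rho}\lesssim M_i^{-\eta}.\tag{7.6}$$

The size of the input now involves only $M_{i-1}$, while its accuracy involves the much larger $M_i$. Call $i$ the *index* of the scale.

### 7.4. Completion of the proof

At least $J/(2k)$ good scales have a common index $i$. Put

$$A=M_{i-1}^{(k+3)/(1/2-\eta)},\qquad H=\lceil\log_2A\rceil .$$

Divide the $J$ scales into consecutive blocks with lengths between $2k(k+1)H$ and $4k(k+1)H$. This is possible if ε is small in terms of the $a_i$. Some block contains at least $(k+1)H$ scales of index $i$. Taking every $H$th one, we obtain $\rho_1>\dots>\rho_{k+1}$ with

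$$\rho_a/\rho_{a+1}\ge A,\qquad\rho_1/\rho_{k+1}\le(2A)^{4k(k+1)}.$$

Let $h^{(a)}$ be the input (7.6) at scale $\rho_a$. Define

$$I_b=(u+\rho_b/2,u+\rho_b),\qquad\ell_b(f)=\int_{I_b}f\Big/\int_{I_b}\pi_u .$$

Then $|\ell_b(f)|\le C\rho_b^{-j-1/2}\|f\|_{L_2(I_b)}$. If $b\ge a$, (7.6) gives

$$|\ell_b(Th^{(a)})-1|\lesssim M_i^{-\eta}(2A)^{4k(k+1)(j+1/2)}.\tag{7.7}$$

If $b<a$, apply Lemma 7.1(ii) at scale $\rho_b$ with $r=M_{i-1}\rho_a\le\rho_b/4$. This replaces $h^{(a)}$ by an input $h'$ with the same effect on $I_b$. Lemma 7.1(i) then gives

$$\begin{aligned}|\ell_b(Th^{(a)})|&\lesssim\rho_b^{\eta}\|h'\|\lesssim\rho_b^\eta\Big(\frac{M_{i-1}\rho_a}{\rho_b}\Big)^{1/2}M_{i-1}^{k+1}\rho_a^{-\eta}\\&\le M_{i-1}^{k+2}A^{-(1/2-\eta)}=M_{i-1}^{-1}.\end{aligned}\tag{7.8}$$

We can now fix the constants. Choose $a_1$ large enough for Section 7.3 and so that the bound (7.8) tends to zero. Choose $a_2,\dots,a_{k+1}$ successively so that (7.7) tends to zero for each possible index. Finally choose ε so small that $M_{k+1}\le2^{J/2}$ and the blocks fit. All these choices depend only on $k$ and ν.

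As $J\to\infty$, the matrix $\ell_b(Th^{(a)})$ tends to a triangular matrix with ones on its diagonal. Hence $Th^{(1)},\dots,Th^{(k+1)}$ are linearly independent on $(u,1]$. But each $h^{(a)}$ lies in the range of $P_u$, which contradicts (7.3). □

## 8. Scope and extensions

The converse theorems concern one prior used at all sample sizes. They do not restrict procedures in which the scale of the prior or its state dimension changes with $n$. Theorem 2.4 shows that a state space method needs some dependence on $n$ when ν lies outside (1.4), even if logarithmic losses are accepted. The value of ε produced by the proof is very small, and the best rate for a given state dimension is not determined here.

The priors $\Pi_s$ are not stationary, and for $d\ge2$ they depend on the coordinate axes. They are not approximations to the Matérn covariance. For $d\ge2$ they have the path smoothness and the rate associated with a Matérn field of the same order, while being exactly Markov. On the line no claim is made that their paths have smoothness ν. Only property (3.1) of $g$ was used, so there is considerable freedom in the construction, and the effect of this choice on the constants remains to be studied.

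## APPENDIX

PROOF OF LEMMA 6.1. Let $\mathbf K_n$ be the covariance matrix at the first $n$ design points. For a data vector $y$, let $\hat\theta_t$ be the posterior mean and $v_t$ the posterior variance after $t$ observations. The innovation decomposition of a Gaussian quadratic form gives

$$\min_\xi\Big\{\sum_{t\le n}(y_t-\xi(x_t))^2+\|\xi\|_{\mathc H}^2\Big\}=y^{\mathsf T}(I+\mathbf K_n)^{-1}y=\sum_{t\le n}\frac{(y_t-\hat\theta_{t-1}(x_t))^2}{1+v_{t-1}(x_t)};\tag{A.1}$$

see also Zhdanov and Kalnishkan (2013). Write $R_t=R_t(\nu)$, with $R_0\le1$.

First take $y_t=f(x_t)$, where $\|f\|_{C^\nu}\le1$. Removing the noise can only decrease the risk, and $x_t$ is independent of $\hat\theta_{t-1}$. So $\xi=E\hat\theta_n$ satisfies

$$\|\xi-f\|^2\le R_n,\qquad\|\xi\|_{\mathcal H}^2\le\sum_{t<n}R_t .$$

Consequently

$$\langle Q_{1/n}f,f\rangle=\min_\xi\big(\|f-\xi\|^2+n^{-1}\|\xi\|^2_{\mathcal H}\big)=O(n^{-a}).$$

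Next take $y_t=\varepsilon_t$, and put $b_t=E(1+v_{t-1}(x_t))^{-1}$. This is the expected last diagonal entry of $(I+\mathbf K_t)^{-1}$. By exchangeability, the expectation of (A.1) is $nb_n$. Taking successive differences gives

$$(t+1)b_{t+1}-tb_t\le b_{t+1}+R_t,\quad\text{that is,}\quad b_{t+1}-b_t\le R_t/t.$$

Also $b_t\to1$, because $K$ is continuous and $v_t(x)$ is at most the prior mean squared error of an average of observations near $x$. Therefore

$$1-b_{n+1}\le\sum_{t>n}R_t/t=O(n^{-a}).$$

Since $v_n$ is uniformly bounded, $E\int v_n=O(n^{-a})$.

Finally we use the inequality of Opper and Vivarelli (1999). Let $V_x=K(x,\cdot)\otimes K(x,\cdot)$, acting on $\mathcal H$, and let $V=\int V_x\,dx$. The nonzero eigenvalues of $V$ are those of $K$. Operator convexity of the inverse gives

$$E\int v_n=E\operatorname{tr}V\Big(I+\sum_{t\le n}V_{x_t}\Big)^{-1}\ge\operatorname{tr}V(I+nV)^{-1}=n^{-1}\operatorname{tr}G_{1/n}.$$

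Both quantities in the lemma increase with λ, so the bounds extend from $\lambda=1/n$ to all small λ. □

## REFERENCES

BOLIN, D. and KIRCHNER, K. (2020). The rational SPDE approach for Gaussian random fields with general smoothness. *J. Comput. Graph. Statist.* **29** 274–285.

CASTILLO, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.* **2** 1281–1299.

COX, D. D. (1983). Asymptotics for M-type smoothing splines. *Ann. Statist.* **11** 530–551.

DEMKO, S. (1977). Inverses of band matrices and local convergence of spline projections. *SIAM J. Numer. Anal.* **14** 616–619.

DOUGLAS, R. G. (1966). On majorization, factorization, and range inclusion of operators on Hilbert space. *Proc. Amer. Math. Soc.* **17** 413–415.

EGGERMONT, P. P. B. and LARICCIA, V. N. (2006). Uniform error bounds for smoothing splines. arXiv:math/0612776.

HIDA, T. (1960). Canonical representations of Gaussian processes and their applications. *Mem. Coll. Sci. Univ. Kyoto Ser. A Math.* **33** 109–155.

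KÜNSCH, H. (1979). Gaussian Markov random fields. *J. Fac. Sci. Univ. Tokyo Sect. IA Math.* **26** 53–73.

LINDGREN, F., RUE, H. and LINDSTRÖM, J. (2011). An explicit link between Gaussian fields and Gaussian Markov random fields: The stochastic partial differential equation approach. *J. Roy. Statist. Soc. Ser. B* **73** 423–498.

NYCHKA, D. (1995). Splines as local smoothers. *Ann. Statist.* **23** 1175–1197.

OPPER, M. and VIVARELLI, F. (1999). General bounds on Bayes errors for regression with Gaussian processes. In *Advances in Neural Information Processing Systems* **11**.

PITT, L. D. (1971). A Markov property for Gaussian processes with a multidimensional parameter. *Arch. Rational Mech. Anal.* **43** 367–391.

ROZANOV, YU. A. (1977). Markov random fields and stochastic partial differential equations. *Math. USSR-Sb.* **32** 515–534.

SILVERMAN, B. W. (1984). Spline smoothing: The equivalent variable kernel method. *Ann. Statist.* **12** 898–916.

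STONE, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10** 1040–1053.

UNSER, M. and BLU, T. (2000). Fractional splines and wavelets. *SIAM Rev.* **42** 43–67.

VAN DER VAART, A. W. and VAN ZANTEN, J. H. (2007). Bayesian inference with rescaled Gaussian process priors. *Electron. J. Stat.* **1** 433–448.

VAN DER VAART, A. W. and VAN ZANTEN, J. H. (2011). Information rates of nonparametric Gaussian process methods. *J. Mach. Learn. Res.* **12** 2095–2119.

VLADIMIROV, A. A. and SHEIPAK, I. A. (2006). Self-similar functions in $L_2[0,1]$ and the Sturm–Liouville problem with singular indefinite weight. *Sb. Math.* **197** 1569–1586.

WAHBA, G. (1978). Improper priors, spline smoothing and the problem of guarding against model errors in regression. *J. Roy. Statist. Soc. Ser. B* **40** 364–372.

WECKER, W. E. and ANSLEY, C. F. (1983). The signal extraction approach to nonlinear regression and spline smoothing. *J. Amer. Statist. Assoc.* **78** 81–89.

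WIDMAN, K.-O. (1971). Hölder continuity of solutions of elliptic systems. *Manuscripta Math.* **5** 299–308.

YANG, Y., BHATTACHARYA, A. and PATI, D. (2017). Frequentist coverage and sup-norm convergence rate in Gaussian process regression. arXiv:1708.04753.

ZHDANOV, F. and KALNISHKAN, Y. (2013). An identity for kernel ridge regression. *Theoret. Comput. Sci.* **473** 157–178.
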